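# Small Discriminators Approximate the Wasserstein Distance Linearly on Injective Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A GAN avoids mode collapse when the metric defined by its discriminators controls the Wasserstein distance $W_1$ on the generator class. Bai, Ma and Risteski called this property restricted approximability. For injective neural network generators, they placed a smoothed variant of the metric between $W_1$ and $\mathrm{poly}(d)\,W_1^{1/6}$.

We improve the exponent $1/6$ to $1$. The result holds for the ordinary integral probability metric of a family of 1-Lipschitz ReLU networks, whose size is polynomial in the dimension and the inverse accuracy. It covers smooth activations and also leaky ReLU. For smooth activations, once the metric is below an inverse-polynomial threshold, it agrees with $W_1$ up to a factor only polylogarithmic in the dimension. Successful training therefore attains the parametric rate in $W_1$. At fixed depth and conditioning, this rate is minimax optimal up to logarithms when the latent and ambient dimensions are comparable.

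## 1 Introduction

Generative adversarial networks (GANs) fit a generator by making its output hard to distinguish from data. The discriminators are neural networks of limited size, so fooling them need not mean that the distribution has been learned. This paper asks how much is lost by limiting their size. For injective generators, we show that very little is lost.

### 1.1 Background on restricted approximability

The integral probability metric (IPM) of a function class $\mathcal F$ is
$$W_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}|\mathbb E_pf-\mathbb E_qf|.$$
The class of all 1-Lipschitz functions gives $W_1$, whose empirical version needs exponentially many samples. Small classes generalize, but can miss dropped modes [1].

Bai, Ma and Risteski [2] proposed to compare $W_{\mathcal F}$ with $W_1$ only on the generator class $\mathcal G$. Suppress constants that depend on depth and conditioning. For invertible networks on $\mathbb R^d$, they construct $\mathcal F$ with
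$$W_1^2\lesssim W_{\mathcal F}\lesssim \sqrt d\,W_1+e^{-\Omega(d)},\tag{1}$$
which gives error about $d\,n^{-1/4}$ from $n$ samples. Their main technical theorem treats injective networks $\mathbb R^k\to\mathbb R^d$, whose outputs have no density. It states that
$$W_1\lesssim \tilde d_{\mathcal F}\lesssim \mathrm{poly}(d)\,W_1^{1/6}+e^{-\Omega(d)}.\tag{2}$$
Here $\tilde d_{\mathcal F}(p,q)=\inf_\beta\big(W_{\mathcal F}(p^\beta,q^\beta)+\beta\log(1/\beta)\big)^{1/2}$, the superscript denotes Gaussian smoothing at scale $\beta$, and the discriminators have size $\mathrm{poly}(d,1/\beta)$.

### 1.2 Linear restricted approximability

In both (1) and (2), the two sides have different exponents. We close this gap. For every accuracy $\varepsilon$, we construct 1-Lipschitz ReLU discriminators of size $\mathrm{poly}(d,1/\varepsilon)$. For smooth activations they satisfy
$$W_{\mathcal F}\le W_1\le k^{3/2}\,\mathrm{polylog}(d/\varepsilon)\,(W_{\mathcal F}+\varepsilon)$$
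on $\mathcal G$ (Theorem 3.1). For leaky ReLU, which (1) and (2) exclude, the bound holds with an extra factor $(d+1)^{2\ell}$ at depth $\ell$.

For smooth activations we then remove the factor $k^{3/2}$ in the range relevant to learning. If $W_{\mathcal F}+\varepsilon$ is below an inverse-polynomial threshold, then
$$W_{\mathcal F}\le W_1\le \mathrm{polylog}(d/\varepsilon)\,(W_{\mathcal F}+\varepsilon)$$
(Theorem 4.1). For generators with $d_{\mathcal G}$ parameters, the resulting error is $\sqrt{d_{\mathcal G}/n}$ up to logarithms. In the invertible case this replaces $d\,n^{-1/4}$ by the optimal $d\,n^{-1/2}$.

### 1.3 Design of the discriminators

The discriminators of [2] approximate log-likelihood ratios. They measure a KL divergence, which is quadratic in small perturbations. We use the *sign* of a difference of smoothed densities, which measures total variation. Smoothing this sign at scale $\tau$ and multiplying by $\tau$ gives a 1-Lipschitz function. Logarithmically many scales together control $W_1$.

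We estimate the smoothed densities by unbiased sampling. This matters because a Laplace approximation has an error determined by $\tau$, whereas we need error $\varepsilon$ even when $\tau\gg\varepsilon$.

The dimension-free bound needs such estimates at nearly constant scales, where the sampling variance could be exponential in $k$. We show that it is polynomial when the two distributions are close. The reason is that coordinatewise activations force the gradient of the log-likelihood ratio to have a sharply concentrated norm.

### 1.4 Related work

Zhang et al. [16] and Liang [9] relate neural IPMs to KL divergence and total variation. Liang also treats invertible leaky ReLU generators. These bounds require densities.

Stéphanovitch, Aamari and Levrard [13], Stéphanovitch [12], and Gerber et al. [7] prove sharp interpolation inequalities between IPMs on smoothness classes. They work in fixed dimension, and their inequalities lose a power of the distance. Our first reduction separates the distance to the support from a comparison on the support, as is done in [12].

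Chae [3], in the spirit of Yatracos [15], uses one Kantorovich potential for each pair of generators. This gives restricted approximability with small metric entropy, but the potentials are not small networks. We borrow the pairwise selection; our contribution is that small networks can replace the potentials. Some condition such as injectivity is needed for this. Under a cryptographic assumption, Chen, Li, Li and Meka [5] construct generators that are far apart in $W_1$ and indistinguishable by polynomial-size networks. We know of no earlier improvement of (2) with polynomial dependence on the dimension.

Several of our tools are known. The layerwise inverse appears in [2]. Multiscale formulas for transport distances appear in Leeb and Coifman [8]. Lemma B.1 is an instance of the tensor bounds of Mingo and Speicher [10]. Lemma B.2 is a weak, elementary form of Meyer's divergence inequality for matrices. Controlling a gradient through the operator norm of a Hessian follows the idea of second-order Poincaré inequalities [4].

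## 2 Preliminaries and Notation

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$, and let $Z\sim\gamma$. Fix widths $k=d_0\le d_1\le\dots\le d_\ell=d$, an activation $\sigma$, and a number $\kappa\ge2$.

**Assumption 1 (Injective generators).** The class $\mathcal G$ consists of the laws of
$$G(Z)=A_\ell\,\sigma\big(\cdots\sigma(A_1Z+b_1)\cdots\big)+b_\ell ,$$
where $A_i\in\mathbb R^{d_i\times d_{i-1}}$ has singular values in $[1/\kappa,\kappa]$ and $\|b_i\|_\infty\le\kappa$. The activation is of one of two kinds.

- *Smooth:* $\sigma\in C^3$, $\sigma(0)=0$, $1/\kappa\le\sigma'\le1$, and $|\sigma''|,|\sigma'''|\le\kappa$.
- *Leaky:* $\sigma(t)=\max(t,\alpha t)$ with $1/\kappa\le\alpha\le1$.

The smooth case is a layerwise form of the conditioning and third-derivative assumptions behind (2). A final activation is obtained by taking $A_\ell=I$. Each $G$ has a left inverse $H$, its *encoder*, which undoes the layers using $\sigma^{-1}$ and the pseudoinverses of the $A_i$.

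Let $d_{\mathcal G}=\sum_i d_i(d_{i-1}+1)$. For $\varepsilon\in(0,1/2]$, put
$$\Lambda=\kappa^\ell,\qquad N=d\Lambda/\varepsilon,\qquad \mathsf L=\log N .$$
Then $G$ is $\Lambda$-Lipschitz and $H$ is $\Lambda^2$-Lipschitz.

**Asymptotic notation.** The constants $c$, $C$ and all exponents $O(1)$ are universal. From now on, $a\lesssim b$ means $a\le(\Lambda\mathsf L)^{O(1)}b$. In particular, $\lesssim$ hides no power of $k$ or $d$.

**Other notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mu f=\int f\,d\mu$, and $\phi_\tau$ for the density of $\mathcal N(0,\tau^2I)$. The empirical measure of $n$ samples from $p$ is $\hat p^n$. The largest Rademacher complexity of $\mathcal F$ on $n$ samples from a member of $\mathcal G$ is $R_n(\mathcal F,\mathcal G)$.

Suppose $X$ is a $\Lambda^{O(1)}$-Lipschitz image of a standard Gaussian vector and $f$ is 1-Lipschitz. For any event $\mathcal E$ of probability $\theta$, Gaussian concentration gives
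$$\mathbb E\big[|f(X)-\mathbb Ef(X)|\,1_{\mathcal E}\big]\le \Lambda^{O(1)}\theta\sqrt{\log(e/\theta)}\lesssim\theta+\varepsilon.\tag{3}$$

**Computable functions.** Call $\rho\in L^1(\mathbb R^m)$, $m\le2k$, *computable* if it is within $C\varepsilon$ in $L^1$ of a function $\hat\rho$ with the following properties. It vanishes outside a centered cube of side $N^{O(1)}$. It is constant on the cells of a dyadic grid of mesh $N^{-O(1)}$. A Boolean circuit of size $N^{O(1)}$ outputs its value from the index of the cell.

To prove computability, it suffices to give a randomized algorithm with running time and advice $N^{O(1)}$ and expected $L^1$ error $O(\varepsilon)$, and then fix its random bits. Our advice contains the weights and tables of $\sigma^{\pm1}$ and their derivatives.

## 3 Restricted Approximability for Injective Generators

Set $K=k^{3/2}$ in the smooth case and $K=k^{3/2}(d+1)^{2\ell}$ in the leaky case.

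**Theorem 3.1.** *Under Assumption 1, there is a family $\mathcal F$ of 1-Lipschitz ReLU networks of size $N^{O(1)}$ such that, for all $p,q\in\mathcal G$,*
$$W_{\mathcal F}(p,q)\le W_1(p,q)\lesssim K\,\big(W_{\mathcal F}(p,q)+\varepsilon\big).$$
*Moreover, $\log|\mathcal F|\le Cd_{\mathcal G}\mathsf L$ and $R_n(\mathcal F,\mathcal G)\lesssim\sqrt{d_{\mathcal G}/n}$.*

The Lipschitz bound holds on all of $\mathbb R^d$ and refers to the function computed. The networks may have polynomial depth.

We use three lemmas. Let $\mathcal F^*$ contain all 1-Lipschitz ReLU networks of size at most $N^C$, with $C$ large enough for the constructions below. Fix $p,q\in\mathcal G$, with generators $G,G'$ and encoders $H,H'$. Define
$$w=W_{\mathcal F^*}(p,q)+\varepsilon,\qquad T=H\circ G',\qquad S=H'\circ G,\qquad V=S\circ T-\mathrm{id}.$$
Let $\nu$ be the law of $T(Z)$. The map $(H,H')$ sends $p$ and $q$ to
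$$\mu=\mathrm{Law}(Z,S(Z)),\qquad \mu'=\mathrm{Law}(T(Z),Z).$$

**Lemma 3.2 (Reduction to the latent space).** *We have $\mathbb E|V(Z)|\lesssim w$ and $W_1(p,q)\lesssim w+W_1(\gamma,\nu)$. Every 1-Lipschitz ReLU network $f$ on $\mathbb R^{2k}$ of size $N^{O(1)}$ satisfies $|\mu f-\mu'f|\lesssim w$.*

**Lemma 3.3 (From circuits to Lipschitz networks).** *Let $\rho$ be computable and $\varepsilon\le\tau\le1$. There are a set $\Gamma$ and a 1-Lipschitz ReLU network $f$ of size $N^{O(1)}$ such that*
$$\int_\Gamma\rho\ge\int\rho_+-C\varepsilon,\qquad \|f-\tau\,1_\Gamma*\phi_\tau\|_\infty\le\varepsilon .$$

**Lemma 3.4 (Smoothed densities).** *There is $\tau_0\le1$ with $1/\tau_0\lesssim K/\sqrt k$ such that $\mu*\phi_\tau$ and $\mu'*\phi_\tau$ are computable whenever $\varepsilon\le\tau\le\tau_0$.*

Together, the lemmas give $\tau\|(\mu-\mu')*\phi_\tau\|_1\lesssim w$ at every scale up to $\tau_0$. Summing over dyadic scales bounds $W_1$. We then keep one network for each pair in a net of $\mathcal G$. The proofs are in Appendix A.

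## 4 Dimension-Free Restricted Approximability

### 4.1 Smooth generators at small distances

**Theorem 4.1.** *In the smooth case, the family of Theorem 3.1 can be chosen to have the following further property. If $p,q\in\mathcal G$ and $W_{\mathcal F}(p,q)+\varepsilon\le(k\Lambda\mathsf L)^{-C}$, then*
$$W_{\mathcal F}(p,q)\le W_1(p,q)\lesssim W_{\mathcal F}(p,q)+\varepsilon .$$

The main step shows that most of $\nu$ has a regular density relative to $\gamma$. Put $r=\lceil C_0\mathsf L\rceil$, where $C_0$ is a large universal constant.

**Lemma 4.2 (Regularity of the likelihood ratio).** *In the smooth case, suppose $w\le(k\Lambda\mathsf L)^{-C}$. Then there is a function $h\ge0$ on $\mathbb R^k$ such that:*

1. *$h\gamma\le\nu$ and $\theta:=1-\gamma h\lesssim w$, where $h\gamma$ is the measure with density $h$.*
2. *$h^{1/r}$ is locally Lipschitz and $\|\nabla h^{1/r}\|_{L^r(\gamma)}\lesssim1$.*
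3. *Given $y$ to precision $N^{-O(1)}$, an algorithm with time and advice $N^{O(1)}$ evaluates $h(y)$ with error at most $\mathrm{err}(y)$, where $\int\mathrm{err}\,d\gamma\le C\varepsilon$.*

Part 2 implies that plain Monte Carlo computes Gaussian averages of $h$ up to scale $(\Lambda\mathsf L)^{-O(1)}$. It also lets us sum over scales without losing a factor $\sqrt k$. The proofs are in Appendix B.

### 4.2 Consequences for learning

Take $\varepsilon=1/n$ and $\varepsilon_{\rm gen}=C\Lambda\sqrt{d_{\mathcal G}\mathsf L/n}$. As in [2], the training loss of $q$ is $\mathbb E_{\hat q^n}W_{\mathcal F}(\hat p^n,\hat q^n)$.

**Corollary 4.3.** *Let $p\in\mathcal G$. With probability at least $1-1/n$, the training loss of $p$ is at most $2\varepsilon_{\rm gen}$, and every $q\in\mathcal G$ with training loss at most $\varepsilon_{\rm train}$ satisfies*
$$W_1(p,q)\lesssim K(\varepsilon_{\rm train}+\varepsilon_{\rm gen}).$$
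*In the smooth case, $K$ can be replaced by $1$ if $\varepsilon_{\rm train}+\varepsilon_{\rm gen}\le(k\Lambda\mathsf L)^{-C}$. A minimizer of the training loss then satisfies $W_1(p,q)\lesssim\sqrt{d_{\mathcal G}/n}$ as soon as $n\ge d_{\mathcal G}(k\Lambda\mathsf L)^{C'}$.*

**Proposition 4.4.** *If $n\ge k\ge C$, every estimator $\hat q$ based on $n$ samples satisfies $\sup_{p\in\mathcal G}\mathbb E\,W_1(p,\hat q)\gtrsim k/\sqrt n$.*

Since $d_{\mathcal G}\le2\ell d^2$, the smooth-case bounds match up to $(\Lambda\mathsf L)^{O(1)}$ when $k=\Theta(d)$.

## 5 Conclusion

On injective generators, Lipschitz discriminators of polynomial size approximate the Wasserstein distance linearly. For smooth activations and small distances, the loss is only polylogarithmic in the dimension.

We do not know whether the smallness condition in Theorem 4.1, or the factor $(d+1)^{2\ell}$ for leaky ReLU, can be removed. Our networks grow with the accuracy, as do those behind (2), and they are larger than those behind (1). We give no algorithm for minimizing the training loss.

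## A Proofs for Section 3

### A.1 Proof of Lemma 3.2

Replace $\sigma^{\pm1}$ by piecewise linear interpolants of mesh $N^{-C}$ on $[-N^C,N^C]$, extended by constants. This turns $G,H,H'$ into ReLU networks $\tilde G,\tilde H,\tilde H'$ of size $N^{O(1)}$ with the same Lipschitz bounds. The interpolation error at $t$ is at most $\kappa N^{-C}(1+t^2)$, and all preactivations have second moments $N^{O(1)}$. For large $C$, the replacement therefore changes $(H,H')$ and $G\circ H$ by at most $\varepsilon$ in mean, under both $p$ and $q$.

The last claim of the lemma follows by using the discriminator $f\circ(\tilde H,\tilde H')/(2\Lambda^2)$.

By [6], there is a matrix $A$ with $O(d)$ rows such that $|x|/2\le\|Ax\|_1\le|x|$ on $\mathbb R^d$. The ReLU network $x\mapsto\|A(x-\tilde G\tilde Hx)\|_1$ is $(1+\Lambda^3)$-Lipschitz. Its mean under $p$ is at most $\varepsilon$, because $G\circ H$ fixes the support of $p$. Hence
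$$\mathbb E_q|X-GHX|\lesssim w.$$
For $x=G'(z)$ we have $|V(z)|=|H'GHx-H'x|\le\Lambda^2|GHx-x|$. Also, by the triangle inequality,
$$W_1(p,q)\le\Lambda W_1(\gamma,\nu)+\mathbb E_q|X-GHX|.$$
These give the first two claims. ∎

### A.2 Proof of Lemma 3.3

The set $\Gamma=\{\hat\rho>0\}$ satisfies the first inequality. We build $f$ in two steps.

**A network with polynomial Lipschitz constant.** Let $\zeta=N^{-C}$ be much smaller than the mesh. Let $\chi_0:\mathbb R\to[0,1]$ vanish outside the range of the grid and within $\zeta$ of its points. Inside that range, let it equal $1$ at distance at least $2\zeta$ from the grid points, and be linear in between. Put $\chi(x)=\min_j\chi_0(x_j)$.

On $\{\chi_0(x_j)>0\}$, each binary digit of the cell index of $x_j$ agrees with a continuous piecewise linear function with values in $[0,1]$ and $N^{O(1)}$ pieces. Feed these functions into the circuit deciding $\Gamma$, with AND and NOT replaced by $\min$ and $t\mapsto1-t$. The output lies in $[0,1]$ and equals $1_\Gamma$ wherever $\chi>0$. Its minimum with $\chi$ is therefore a ReLU network computing exactly
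$$g=\chi\,1_\Gamma .$$

The function $g$ is $\zeta^{-1}$-Lipschitz. It is affine on each cell of an arrangement of $N^{O(1)}$ hyperplanes, of the forms $x_i=\text{const}$ and $x_i\pm x_j=\text{const}$. It differs from $1_\Gamma$ only on slabs of width $4\zeta$ around the grid hyperplanes. For small enough $\zeta$ we thus have $\|(g-1_\Gamma)*\phi_\tau\|_\infty\le\varepsilon/2$.

**Averaging.** Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_M$, and set
$$f(x)=\frac\tau M\sum_{i=1}^M g(x+\tau\xi_i),\qquad \bar f=\tau\,g*\phi_\tau .$$
Since $0\le g\le1$, we have $|\nabla\bar f|\le1/\sqrt{2\pi}$. Define $\nabla g=0$ on the hyperplanes. As $x$ varies, the list $(\nabla g(x+\tau\xi_i))_{i\le M}$ takes at most $(MN)^{O(m)}$ values, one for each face of the translated arrangements. Symmetrization and the maximal inequality for a finite class give
$$\mathbb E\,\operatorname*{ess\,sup}_x|\nabla f-\nabla\bar f|\le C\zeta^{-1}m^{3/2}\sqrt{\log(MN)/M}.$$

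With probability at least $3/4$, all $|\xi_i|$ are at most $C\sqrt{m\log M}$. In that case $f=0$ and $\bar f\le\varepsilon/4$ outside a cube of side $N^{O(1)}+C\sqrt{m\log M}$. For a large $M=N^{O(1)}$, we can fix such a sample for which the gradient error, multiplied by this side length, is at most $\varepsilon/4$. Then $f$ is 1-Lipschitz and $\|f-\bar f\|_\infty\le\varepsilon/2$. ∎

### A.3 Proof of Lemma 3.4

By symmetry it suffices to treat $\mu$. Let $\psi$ be the density of $U=Z+\tau\xi$, where $\xi\sim\gamma$ is independent of $Z$. Let $\pi_u$ be the Gaussian law of $Z$ given $U=u$. Then
$$(\mu*\phi_\tau)(u,v)=\psi(u)\int\phi_\tau(v-S(z))\,\pi_u(dz).\tag{4}$$
Put $a=C\tau\sqrt{\mathsf L}$. From the leading bits of $u$, choose a cube $Q_u$ with dyadic vertices such that
$$u+[-a/2,a/2]^k\subset Q_u\subset u+[-a,a]^k.$$
Restricting the integral in (4) to $Q_u$ costs $\Pr(Z\notin Q_U)\le\varepsilon$ in $L^1$.

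We construct a partition $\mathcal R_u$ of $Q_u$ into polyhedra $R$, and affine maps $S_R$, such that
$$|S-S_R|\le\tau\ \text{ on }R,\qquad \mathbb E|\mathcal R_U|\le e.\tag{5}$$

**Smooth case.** Use the single region $Q_u$ and the tangent map at its center. The Jacobian of $S$ is $\Lambda^{O(1)}$-Lipschitz, so the error is at most $\Lambda^{O(1)}ka^2$. This is at most $\tau$ when $\tau\le\tau_0:=1/(\Lambda^Ck\mathsf L)$.

**Leaky case.** First round the weights, biases and $\alpha$ to $O(\mathsf L)$ bits. This moves $\mu$ by at most $\varepsilon^2$ in $W_1$, and so moves (4) by at most $\varepsilon$ in $L^1$.

Record for each neuron of $S$ whether its input is nonnegative. The resulting patterns partition $\mathbb R^k$ into convex regions, on each of which $S$ is affine. Let $\mathcal R_u$ consist of their nonempty intersections with $Q_u$. Adding one neuron at a time and testing feasibility by linear programming lists $\mathcal R_u$ in time $|\mathcal R_u|N^{O(1)}$.

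On a $j$-dimensional affine subspace, each layer splits a region into at most $(d+1)^j$ parts. Such a subspace therefore meets at most $(d+1)^{2\ell j}$ regions. The coordinates of $U$ are independent, with densities at most $1/2$. So for a convex set $R$ and a coordinate vector $e_i$,
$$\Pr(U\in R+[-a,a]e_i)\le\Pr(U\in R)+a\Pr(U\in R+\mathbb Re_i).$$
Apply this to every coordinate and sum over the regions:
$$\mathbb E|\mathcal R_U|\le\sum_{I\subset[k]}a^{|I|}\,\mathbb E\,\#\{\text{regions meeting }U+\mathbb R^I\}\le\big(1+a(d+1)^{2\ell}\big)^k .$$
This is at most $e$ when $\tau\le\tau_0:=c/\big(k(d+1)^{2\ell}\sqrt{\mathsf L}\big)$.

**Importance sampling.** For $R\in\mathcal R_u$, define
$$m_R(v)=\int\phi_\tau(v-S_Rz)\,\pi_u(dz),\qquad \omega_R(z)=1_R(z)\frac{\phi_\tau(v-S(z))}{\phi_\tau(v-S_Rz)} .$$
Here $m_R$ is an explicit Gaussian density. Let $Z_R$ have the explicit Gaussian law $\phi_\tau(v-S_Rz)\pi_u(dz)/m_R(v)$. The restricted version of (4) equals $\psi(u)\sum_Rm_R(v)\,\mathbb E\,\omega_R(Z_R)$. By (5),
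$$\int m_R(v)\,\mathbb E\,\omega_R(Z_R)^2\,dv=\int_Re^{|S(z)-S_Rz|^2/\tau^2}\pi_u(dz)\le e.\tag{6}$$
Estimate each expectation from $M=\lceil\varepsilon^{-2}\rceil$ samples. By Cauchy–Schwarz, the expected $L^1$ error is at most $\mathbb E|\mathcal R_U|\sqrt{e/M}=O(\varepsilon)$. Output zero if $|\mathcal R_u|>1/\varepsilon$ or $|(u,v)|>N^C$. By Markov's inequality this costs another $O(\varepsilon)$.

**Precision.** The Gaussian laws above have means of size $N^{O(1)}$ and covariance eigenvalues between $N^{-O(1)}$ and $N^{O(1)}$. Apart from the factor $1_R$, the logarithm of each term is $N^{O(1)}$-Lipschitz in the quantities from which it is computed. Working to precision $N^{-C'}$, including in $(u,v)$, thus changes each term by a factor $1\pm\varepsilon$ for large $C'$.

Each $R$ is defined by $N^{O(1)}$ linear inequalities. Rounding therefore changes $1_R(Z_R)$ with probability at most $\varepsilon^2$. The calculation (6) also gives a constant bound on the small neighborhood of $R$ where this can happen. By Cauchy–Schwarz, these events cost $O(\varepsilon)$. ∎

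### A.4 Proof of Theorem 3.1

**Restricted approximability.** Let $\Delta_\tau=(\mu-\mu')*\phi_\tau$. Lemmas 3.2–3.4 give
$$\tau\|\Delta_\tau\|_1\lesssim w\qquad(0<\tau\le\tau_0).\tag{7}$$
For $\tau<\varepsilon$, this holds simply because $\|\Delta_\tau\|_1\le2$.

Let $f$ be 1-Lipschitz on $\mathbb R^{2k}$. Since $\Delta_{2\tau}=\Delta_\tau*\phi_{\sqrt3\tau}$,
$$\Big|\int f\,(\Delta_\tau-\Delta_{2\tau})\Big|\le\|f-f*\phi_{\sqrt3\tau}\|_\infty\|\Delta_\tau\|_1\le\sqrt{6k}\,\tau\|\Delta_\tau\|_1 .$$
Sum over $\tau=2^{-j}\tau_0$ for $1\le j\le\lceil\log_2(1/\varepsilon)\rceil$. Smoothing at the last scale moves each measure by at most $\sqrt{2k}\,\varepsilon$. Hence
$$W_1(\mu,\mu')\lesssim\sqrt k\,w+W_0,\qquad W_0:=W_1(\mu*\phi_{\tau_0},\mu'*\phi_{\tau_0}).$$

Let $\theta$ be the total variation distance between the two smoothed measures. By (7), $\theta\lesssim w/\tau_0$. Take a coupling $(X,X')$ with $\Pr(X\ne X')=\theta$. Center both terms of $\mathbb E[(f(X)-f(X'))1_{X\ne X'}]$ and apply (3). This gives
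$$(1-\theta)\,W_0\lesssim\theta+\varepsilon.\tag{8}$$
If $\theta\le1/2$, then $W_0\lesssim w/\tau_0$. If $\theta>1/2$, then $1\lesssim w/\tau_0$. In that case, linear tests in Lemma 3.2 show that the means differ by $\lesssim w$, and the independent coupling gives $W_0\lesssim w+\sqrt k\lesssim\sqrt k\,w/\tau_0$.

In both cases $W_1(\gamma,\nu)\le W_1(\mu,\mu')\lesssim Kw$. Lemma 3.2 now gives $W_1(p,q)\lesssim Kw$.

**Generalization.** Changing every parameter by at most $N^{-C}$ moves a member of $\mathcal G$ by at most $\varepsilon$ in $W_1$. So $\mathcal G$ has an $\varepsilon$-net of size $N^{O(d_{\mathcal G})}$. For each pair in the net, choose $f\in\mathcal F^*$ attaining $W_{\mathcal F^*}$ within $\varepsilon$, and shift it so that $f(0)=0$. Let $\mathcal F$ be the resulting family. All its members are 1-Lipschitz, so on $\mathcal G$ we have
$$W_{\mathcal F}\le W_1,\qquad W_{\mathcal F^*}\le W_{\mathcal F}+5\varepsilon.\tag{9}$$
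This proves the two inequalities of the theorem.

Under $p\in\mathcal G$, each $f\in\mathcal F$ has $\Lambda$-sub-Gaussian fluctuations and mean $\lesssim\sqrt d\le\sqrt{d_{\mathcal G}}$ in absolute value. The sub-Gaussian maximal inequality gives $R_n(\mathcal F,\mathcal G)\lesssim\sqrt{d_{\mathcal G}/n}$. ∎

## B Proofs for Section 4

### B.1 Tools and helper lemmas

Let $\xi,\xi'$ be independent copies of $Z$. Put $\tau_t=\sqrt{1-e^{-2t}}$ and $Z_t=e^{-t}Z+\tau_t\xi$. The Ornstein–Uhlenbeck semigroup is $P_tF(z)=\mathbb E[F(Z_t)\mid Z=z]$. In this appendix, $\|\cdot\|_1$ and $\|\cdot\|_r$ are norms in Gaussian space, with matrices measured in operator norm.

We use three standard facts. First, with $c_t=e^{-t}/\tau_t\le(2t)^{-1/2}$, integration by parts gives
$$\partial_iP_tF=e^{-t}P_t\partial_iF=c_t\,\mathbb E[F(Z_t)\,\xi_i\mid Z].\tag{10}$$
Second, for locally Lipschitz $F$ with values in a finite-dimensional normed space, the Maurey–Pisier rotation argument [11] gives
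$$\|F-P_tF\|_r\le\|F(Z)-F(Z_t)\|_r\le\min\big(\sqrt{2t},\tfrac\pi2\big)\Big\|\sum_i\xi_i\,\partial_iF(Z)\Big\|_r\tag{11}$$
for $0<t\le\infty$. Third, let $M_i$ be fixed $m_1\times m_2$ matrices with $r\ge\log(m_1+m_2)$. Integrating the tail bound for matrix Gaussian series [14] gives
$$\Big\|\sum_i\xi_iM_i\Big\|_r\le C\sqrt r\,\max\Big(\Big\|\sum_iM_iM_i^\top\Big\|,\Big\|\sum_iM_i^\top M_i\Big\|\Big)^{1/2}.\tag{12}$$

A *flattening* of a tensor is a matrix obtained by splitting its indices into nonempty groups of row and column indices. For a tensor $A$ of order at least two, let $[A]$ be the largest operator norm of a flattening.

**Lemma B.1.** *Contracting one index of $A$ with one index of $A'$ gives a tensor $A''$ with $[A'']\le[A][A']$. Consequently, in the smooth case there is $1\le\beta\le\Lambda^{O(1)}$ such that $[D^jT],[D^jS],[D^jV]\le\beta$ everywhere, for $j=1,2,3$.*

*Proof.* Fix a flattening of $A''$. After transposing if necessary, some free index of $A$ is a row index and some free index of $A'$ is a column index. Regard the contracted index as a column index of $A$ and a row index of $A'$. The flattening then factors as $(A\otimes I)(I\otimes A')$, with $A$ and $A'$ flattened accordingly. This proves the first claim.

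Each layer of $T$ or $S$ is affine or coordinatewise. The derivatives of a coordinatewise map are diagonal tensors, for which $[\cdot]$ is the largest absolute entry. So the first three derivatives of every layer satisfy $[\cdot]\le b=\kappa^{O(1)}$.

Suppose a composition has derivative bounds $a_1,a_2,a_3$. By the chain rule and the first claim, one more layer gives the bounds
$$ba_1,\qquad b(a_2+a_1^2),\qquad b(a_3+3a_1a_2+a_1^3).$$
Thus $\max_ja_j^{1/j}$ grows by a factor of at most $5b$ per layer, and there are $O(\ell)$ layers. ∎

For a list $U=(U_1,\dots,U_k)$ of functions, its Gaussian divergence is $\delta U=\sum_i(z_iU_i-\partial_iU_i)$. This operator is the adjoint of the gradient in $L^2(\gamma)$.

**Lemma B.2.** *Let $U_1,\dots,U_k$ be $C^1$ fields of $k\times k$ matrices, viewed together as a tensor $U$ of order three. If $[U],[DU]\le M$ everywhere, then $\|P_s\delta U\|_r\le CMr\log(e/s)$ for $0<s\le1$.*

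*Proof.* Let $F$ be a smooth, compactly supported matrix field whose nuclear norm has $L^{r/(r-1)}(\gamma)$ norm at most one. By duality it suffices to bound $\Psi(s)$, where
$$\Psi(t)=\mathbb E\langle F,P_t\delta U\rangle=\sum_i\mathbb E\langle\partial_iP_tF,U_i\rangle=c_t\,\mathbb E\Big\langle F(Z_t),\sum_i\xi_iU_i(Z)\Big\rangle .$$
Hölder's inequality and (12) give $|\Psi(t)|\le CM\sqrt{r/t}$. Differentiating in $t$ and integrating by parts,
$$-\Psi'(t)-\Psi(t)=\sum_{i,j}\mathbb E\langle\partial_i\partial_jP_tF,\partial_jU_i\rangle=2c_t^2\,\mathbb E\Big\langle F\Big(e^{-t}Z+\tau_t\tfrac{\xi+\xi'}{\sqrt2}\Big),\sum_{i,j}\xi_i\xi_j'\,\partial_jU_i(Z)\Big\rangle .$$

Apply (12) in $\xi$. Its right side is given by the norms of a block row and a block column, each a Gaussian series in $\xi'$. A second application of (12) bounds these by flattenings of $DU$. The double sum therefore has $L^r$ norm at most $CMr$, and $|\Psi'(t)|\le CMr/t$ for $t\le1$. Integrate from $s$ to $1$. ∎

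### B.2 Proof of Lemma 4.2

Write $\Pi$ for quantities bounded by $(k\Lambda\mathsf L)^{O(1)}$. The constant in the hypothesis on $w$ is chosen last. By Appendix A.4, $W_1(\gamma,\nu)\le\Pi w\le1$, and by Lemma 3.2, $\mathbb E|V|\le1$. Since $T$ and $V$ are Lipschitz, their moments of any fixed order are at most $\Pi$. We take $C_0$ so large that $2^{-r}$ times the moments used below is at most $\varepsilon$.

**The Jacobian of the residual.** By (11) and (12), $\|DV-P_tDV\|_r\lesssim\sqrt t$. By (10), $P_tDV=\tau_t^{-1}\mathbb E[V(Z_t)\xi^\top\mid Z]$. Apply this matrix to a unit vector $e(Z)$ attaining its norm. Split according to whether the standard normal variable $\langle e(Z),\xi\rangle$ exceeds $2\sqrt r$ in absolute value. For $t\le1$, this gives
$$\mathbb E\|P_tDV\|\le\tau_t^{-1}\Big(2\sqrt r\,\mathbb E|V|+C2^{-r}(\mathbb E|V|^2)^{1/2}\Big)\lesssim w/\sqrt t .$$
First take $t=w$. Then take $t\gtrsim1$ so small that $\|DV-P_tDV\|_r\le1/8$, and use Markov's inequality. The two choices give
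$$\mathbb E\|DV\|\lesssim\sqrt w,\qquad \Pr(\|DV\|\ge1/2)\lesssim w.\tag{13}$$

**Construction of $h$ and part 1.** Let $J=DT$, let $s_{\min}$ denote the least singular value, and put $a=1/(100\beta^2)$. Define
$$\Omega=\{z:\ |V(z)|<2a,\ s_{\min}(J(z))>1/(4\beta)\}.$$
Let $\chi:\mathbb R^k\to[0,1]$ be a product of linear ramps in $|V|$ and $s_{\min}(J)$, with $\{\chi>0\}=\Omega$, and with $\chi=1$ when $|V|\le a$ and $s_{\min}(J)\ge1/(2\beta)$. It is $\Lambda^{O(1)}$-Lipschitz. Since $(DS\circ T)J=I+DV$, the condition $\|DV\|<1/2$ implies $s_{\min}(J)\ge1/(2\beta)$. Lemma 3.2 and (13) give $\Pr(\chi<1)\lesssim w$.

The map $T$ is injective on $\Omega$. Indeed, if $z,z'\in\Omega$ and $T(z)=T(z')$, then $|z-z'|=|V(z)-V(z')|<4a$. Taylor's theorem then gives $0\ge\big(1/(4\beta)-2a\beta\big)|z-z'|$, so $z=z'$. On $\Omega$, set
$$\lambda(z)=\tfrac12|T(z)|^2-\tfrac12|z|^2-\log|\det J(z)|,\qquad h(T(z))=\chi(z)^re^{\lambda(z)},$$
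and let $h=0$ outside the open set $T(\Omega)$. By change of variables, $h\gamma$ is the image of $\chi^r\gamma$ under $T$. This proves part 1.

**Part 3.** Given $y$, start at $z_0=S(y)$ and iterate $z\mapsto z-J(z_0)^{-1}(T(z)-y)$. Suppose $y=T(z^*)$ with $z^*\in\Omega$. Then $|z_0-z^*|<2a$ and $s_{\min}(J(z_0))\ge1/(5\beta)$. The iteration contracts by a factor $1/5$ on the ball of radius $2a$ around $z^*$. So $O(\mathsf L)$ steps find $z^*$ to any required precision $N^{-O(1)}$, and rounding errors do not grow.

Output zero if $|y|>N^C$, if $s_{\min}(J(z_0))<1/(6\beta)$, or if an iterate moves farther than $1$ from $z_0$. Otherwise output $\chi(z)^re^{\lambda(z)}$ at the last iterate, provided that $\chi(z)\ge1/4$ and $|T(z)-y|\le N^{-C'}$, and output zero if not.

Whenever the output is nonzero, the contraction mapping theorem gives an exact preimage of $y$ in $\Omega$ within $C\beta N^{-C'}$ of $z$. For large $C'$, the output is then $(1\pm\varepsilon)h(y)$. The output can wrongly be zero only if $|y|$ exceeds $N^C-1$ or $\chi(z^*)<1/2$. These points have $h\gamma$-mass at most $\varepsilon+2^{-r}$.

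**Part 2: reduction to a smooth field.** The function $h^{1/r}$ tends to zero at the boundary of $T(\Omega)$. To see this, note that preimages of a convergent sequence stay bounded, because $|z-S(T(z))|<2a$ on $\Omega$, and their limit points lie outside $\Omega$. For the same reason, the gradient of $h^{1/r}$ is bounded on bounded subsets of $T(\Omega)$. Hence $h^{1/r}$ is locally Lipschitz. Change of variables gives
$$\|\nabla h^{1/r}\|_r=\big\|1_\Omega\,J^{-\top}(\nabla\chi+\chi\nabla\lambda/r)\big\|_r\lesssim1+\|1_\Omega\,J^{-\top}\nabla\lambda\|_r .$$
For a matrix field $B$, write $(\delta B)_e=\sum_i(z_i-\partial_i)B_{ie}$. The Piola identity $\sum_i\partial_i\big(\det J\,(J^{-1})_{ie}\big)=0$ shows that
$$J^{-\top}\nabla\lambda=T-\delta(J^{-1})\quad\text{on }\Omega.$$

We replace $J^{-1}$ by a field defined everywhere. With $m=\lceil C\beta^4\mathsf L\rceil$, let
$$B=\beta^{-2}\sum_{j=0}^{m-1}(I-\beta^{-2}J^\top J)^jJ^\top,\qquad g=T-\delta B .$$
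The factors $I-\beta^{-2}J^\top J$ and $\beta^{-2}J^\top$ have norm at most one. The product rule and Lemma B.1 therefore give $[D^jB]\le Cm^{j+1}\lesssim1$ for $j=0,1,2$.

On $\Omega$ we have $J^{-1}-B=(I-\beta^{-2}J^\top J)^mJ^{-1}$ and $\|I-\beta^{-2}J^\top J\|\le1-1/(16\beta^4)$. This difference and its first derivatives are thus at most $N^{-10}$ there. It remains to prove $\|g\|_r\lesssim1$.

**Fluctuations of $g$.** With $(U_i)_{ej}=\partial_jB_{ie}$, we have
$$Dg=J-B^\top-\delta U .$$
In particular $\|Dg(z)\|\le\Pi(1+|z|)$. By (11), there is $s=1/\Pi$ with $\|g-P_sg\|_r\le1$. Lemma B.2 and (10) give $\|DP_sg\|_r\lesssim1$. Applying (11) with $t=\infty$ to the scalar function $|P_sg|$, we obtain
$$\|g\|_r\lesssim1+\mathbb E|P_sg|.\tag{14}$$

**The mean of $|P_sg|$.** Let $v=P_s(P_sg/|P_sg|)$, with $0/0=0$. Then $|v|\le1$, the first two derivatives of $v$ are bounded by $\Pi$, and
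$$\mathbb E|P_sg|=\mathbb E\langle v,g\rangle=\mathbb E\big[\langle v,T\rangle-\operatorname{tr}(Dv\,B)\big].\tag{15}$$
Put $\varphi=\delta(v\circ S)$. Then $\gamma\varphi=0$ and $|\nabla\varphi(y)|\le\Pi(1+|y|)$. An optimal coupling and Cauchy–Schwarz give
$$|\nu\varphi|\le\Pi\sqrt{W_1(\gamma,\nu)}\le\Pi\sqrt w.$$
On the other hand,
$$\varphi(T(z))=\langle v(z+V(z)),T(z)\rangle-\operatorname{tr}\big(Dv(z+V(z))\,DS(T(z))\big).$$
This differs from the integrand in (15) by at most $\Pi\big((1+|T|)|V|+\|B-DS\circ T\|\big)$.

By Cauchy–Schwarz, $\mathbb E(1+|T|)|V|\le\Pi\sqrt w$. On $\Omega$ we have $DS\circ T-J^{-1}=DV\,J^{-1}$. Together with (13) and $\gamma(\Omega^c)\lesssim w$, this gives $\mathbb E\|B-DS\circ T\|\lesssim\sqrt w$. Hence $\mathbb E|P_sg|\le\Pi\sqrt w\le1$, and (14) proves part 2. ∎

### B.3 Proof of Theorem 4.1

By (9) and Lemma 3.2, it suffices to prove $W_1(\gamma,\nu)\lesssim w$ under the hypothesis of Lemma 4.2.

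**The ratio $h$ rarely exceeds its local average by much.** Let $\eta=h^{1/r}$. By (11) and Lemma 4.2, there is $t_0\le1$ with $t_0\gtrsim1$ such that $\|\eta(Z)-\eta(Z_{2t})\|_r\le1/8$ for $t\le t_0$. Two copies of $Z_t$, independent given $Z$, have the joint law of $(Z,Z_{2t})$. Jensen's inequality therefore gives $\|\eta(Z_t)-P_t\eta(Z)\|_r\le1/8$.

Let $\mathcal E_t=\{h(Z_t)>2^rP_th(Z)\}$. Since $P_th\ge(P_t\eta)^r$, on this event we have $\eta(Z_t)\le2(\eta(Z_t)-P_t\eta(Z))$. Hence
$$\mathbb E[h(Z_t)\,1_{\mathcal E_t}]\le4^{-r}\qquad(t\le t_0).\tag{16}$$

**Discriminators at every scale.** Estimate $P_th(z)$ by averaging $h$ over $M$ samples of $Z_t$ given $Z=z$. The conditional second moment of $h(Z_t)1_{\mathcal E_t^c}$ is at most $2^r(P_th(z))^2$. By (16), the expected $L^1(\gamma)$ error is at most $2\cdot4^{-r}+\sqrt{2^r/M}$. This is $O(\varepsilon)$ for some $M=N^{O(1)}$. With part 3 of Lemma 4.2, it follows that $(P_th-1)\phi_1$ is computable.

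Apply Lemma 3.3 to this function with $\tau=\tau_t$. The network $y\mapsto f(e^{-t}y)$ is 1-Lipschitz and is within $\varepsilon$ of $\tau_tP_t1_\Gamma$. Since $\nu\ge h\gamma$, Lemma 3.2 gives
$$\tau_t\int_\Gamma(P_th-1)\,d\gamma\le\tau_t\,(\nu-\gamma)P_t1_\Gamma\lesssim w.$$
Also $\|P_th-1\|_1=2\int(P_th-1)_+\,d\gamma+\theta$. Therefore
$$\|P_th-1\|_1\lesssim w/\sqrt t\qquad(0<t\le t_0).\tag{17}$$
The case $\tau_t<\varepsilon$, which Lemma 3.3 excludes, is trivial.

**A gradient bound.** Let $2t\le t_0$. Let $e(Z)$ be a unit vector in the direction of $\nabla P_{2t}h(Z)$. The variable $\zeta=\langle e(Z),\xi\rangle$ is standard normal and independent of $Z$. Put $Y=e^{-t}Z_t+\tau_t\xi'$. Applying (10) to $P_th-1$ gives
$$\|\nabla P_{2t}h\|_1\le c_t\Big(2\sqrt r\,\|P_th-1\|_1+\mathbb E\big[(1+h(Y))\,|\zeta|\,1_{|\zeta|>2\sqrt r}\big]\Big).$$

In the last expectation, the term $1$ and the part where $h(Y)\le2^rP_{2t}h(Z)$ together contribute at most $(1+2^r)e^{-2r}$, by independence. By (16) and Cauchy–Schwarz, the rest is at most
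$$2^{-r}\big(\mathbb E[h(Y)|\xi|^2]\big)^{1/2}\le2^{-r}\big(k+\mathbb E|T|^2\big)^{1/2}\le\varepsilon.$$
Here we used $\mathbb E[|\xi|^2\mid Y]\le k+|Y|^2$ and $h\gamma\le\nu$. Combining this with (17),
$$\|\nabla P_th\|_1\lesssim w/t\qquad(0<t\le t_0).\tag{18}$$

**Summing over scales.** Let $f$ be 1-Lipschitz. Choose $t_1=N^{-O(1)}\le t_0$ so that $|\nu(f-P_{t_1}f)|\le\varepsilon$. Put $F=P_{t_1}f-P_{t_0}f$. Then
$$\nu f-\gamma f\le\varepsilon+\int Fh\,d\gamma+(\nu-h\gamma)F+(\nu P_{t_0}f-\gamma f).$$
We bound the last three terms in order. By (18),
$$\int Fh\,d\gamma=\int_{t_1}^{t_0}\!\!\int\langle\nabla f,\nabla P_th\rangle\,d\gamma\,dt\lesssim w\log(t_0/t_1)\lesssim w .$$

The function $F$ is 2-Lipschitz and $\gamma F=0$, so $|\nu F|\le2W_1(\gamma,\nu)\le2$. The positive measure $\nu-h\gamma\le\nu$ has mass $\theta\lesssim w$. Thus (3) gives $|(\nu-h\gamma)F|\lesssim w$.

Finally, the law of $e^{-t_0}T(Z)+\tau_{t_0}\xi$ is within $\theta+\|P_{t_0}h-1\|_1\lesssim w$ of $\gamma$ in total variation. This is at most $1/2$ by the hypothesis on $w$. The argument for (8) then gives $\nu P_{t_0}f-\gamma f\lesssim w$.

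Taking the supremum over $f$ proves $W_1(\gamma,\nu)\lesssim w$. ∎

### B.4 Proof of Corollary 4.3

Gaussian concentration and a union bound over $\mathcal F$ give $W_{\mathcal F}(p,\hat p^n)\le\varepsilon_{\rm gen}$, both in expectation and with probability at least $1-1/n$. On this event, the training loss of $p$ is at most $2\varepsilon_{\rm gen}$. By Jensen's inequality, the training loss of any $q$ is at least $W_{\mathcal F}(\hat p^n,q)$. Hence $W_{\mathcal F}(p,q)\le\varepsilon_{\rm train}+\varepsilon_{\rm gen}$. Apply Theorems 3.1 and 4.1. ∎

### B.5 Proof of Proposition 4.4

At least half of the symmetric $k\times k$ sign matrices $M$ satisfy $\|M\|\le C\sqrt k$. Greedy packing selects $e^{ck^2}$ of them at pairwise Frobenius distance at least $ck$. Put $\Sigma=I+c'M/\sqrt n$, with $c'$ small. Then $\|\Sigma-I\|\le1/2$. The KL divergence between $n$ samples from any two of the laws $\mathcal N(0,\Sigma)$ is at most $Cc'^2k^2$.

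For two such matrices, let $A=(\Sigma-\Sigma')/\|\Sigma-\Sigma'\|_F$. Under any coupling $(X,Y)$ of the two Gaussians, $|A(X+Y)|$ has bounded sub-Gaussian norm. Therefore
$$\|\Sigma-\Sigma'\|_F=\mathbb E\langle X-Y,A(X+Y)\rangle\le C\sqrt{\log n}\;\mathbb E|X-Y|+n^{-2}.$$
So the Gaussians are at pairwise $W_1$ distance $\gtrsim k/\sqrt n$.

Fix a generator $G_0$ whose first weight matrix is an isometry. The generators $G_0\circ\Sigma^{1/2}$ satisfy Assumption 1. Applying $G_0$ does not increase KL divergence. It shrinks $W_1$ by a factor of at most $\Lambda^2$, because its encoder is $\Lambda^2$-Lipschitz. For small $c'$, Fano's inequality gives the claim. ∎
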